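\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries The Price of a Deletion:\\ Optimal Regret for Stream-Native Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published regret bounds for online unlearning grow at least linearly in the number $m$ of deletions.
We show that the cost can be far smaller.
For Lipschitz, strongly convex losses, if the $j$th request arrives after round $\tau_j$, exact unlearning is possible with regret $O(\ln T+\sum_j j/\tau_j)$.
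This is optimal for every schedule of distinct request times.
In particular, regret stays logarithmic under $\sqrt{T\ln T}$ evenly spread deletions.
A second algorithm stores only $O(d)$ numbers and certifies an unlimited number of deletions with Gaussian noise.
It attains the same rate for fixed dimension, confidence and fidelity budget, and its deletion cost is never more than $m$ times a logarithm of these parameters.
Neither algorithm needs smoothness or advance knowledge of the horizon or the requests.
\end{abstract}

\section{Introduction}

A model deployed on a stream has to keep predicting while its users withdraw their data.
Withdrawals continue for as long as the service runs, so a useful guarantee must allow their number to grow with the stream.
How much regret does each one really cost?

Stewart's Memory Pair \cite{stewart} couples an online learner with an unlearner.
Its main theorem, for $G$-Lipschitz and $\lambda$-strongly convex losses, states that the regret after $m$ deletions is
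\[
O\Bigl(\tfrac{G^2}{\lambda}\ln T+mG\sigma\sqrt{\ln(1/\delta_B)}\Bigr),
\]
where $\sigma$ is the noise scale and $\delta_B$ is a failure probability.
With a total zero-concentrated budget $\rho$, that paper takes $\sigma=\frac G\lambda\sqrt{m/(2\rho)}$, so the deletion term grows like $m^{3/2}$.
Hu, Sch\"olkopf and Sanyal \cite{hu} obtain a deletion term that is at least quadratic in $m$.
Even a term linear in $m$ would keep regret logarithmic for only $O(\ln T)$ deletions.

We prove that the right charge for a deletion is \textbf{the fraction of the stream deleted so far}, in units of $G^2/\lambda$.
If request $j$ arrives after round $\tau_j$, the total charge is the \emph{deletion load}
\[
\Lambda:=\sum_{j=1}^m\frac{j}{\tau_j},
\qquad\text{which satisfies}\qquad
\frac{m^2}{2T}\le\Lambda\le m .
\]
Evenly spread requests have $\Lambda=\Theta(m^2/T)$.
Reaching this rate takes a new learner.
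Online gradient descent with steps $1/(\lambda t)$ can suffer regret $\Omega(\sqrt T)$ when $\Lambda<1$, even if it is retrained from scratch after every request (Section~\ref{sec:example}).

\section{Stream-Native Learning}

We pair one learner with either of two unlearners.
\begin{itemize}
\item \textit{Enclosing-ball learner:} The state is an iterate, a ball containing it, and a counter. An insertion takes one proximal step and $O(d)$ further work.
\item \textit{Replay unlearner:} The learner is rerun on the retained records. This requires storing them, and it leaves no trace of the record or the request.
\item \textit{Gaussian unlearner:} Noise is added to the state. No records are stored, and the unlearner need not be told which record is being deleted. An odometer reads $j/\tau_j$ and restarts the learner when noise would be too costly.
\end{itemize}

\subsection{Contributions}

Let $K=1+(d+\ln(2/\delta_B))/\rho$. Regret is measured here in units of $G^2/\lambda$.
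\begin{enumerate}
\item \textbf{Accuracy with exact deletions.} The replay pair has regret $O(\ln T+\Lambda)$ on every stream and in every dimension (Theorem~\ref{thm:exact}).
\item \textbf{Accuracy with constant memory.} The Gaussian pair has regret $O(\ln T+\sum_j\min\{Kj/\tau_j,\ln(1+K)\})$ with probability $1-\delta_B$. One budget $\rho$ covers all deleted records jointly (Theorem~\ref{thm:gauss}). Both bounds also hold against the moving comparator of \cite{hu} (Theorem~\ref{thm:path}).
\item \textbf{Optimality.} For every schedule of distinct request times, exact unlearning forces regret $\Omega(\ln T+\Lambda)$. So does approximate unlearning in high dimension with small $\delta$, and in any dimension when requests are random (Theorem~\ref{thm:lower}).
\item \textbf{Capacity and complexity.} Logarithmic regret is compatible with $\Theta(\sqrt{T\ln T})$ evenly spread exact deletions and no more (Corollary~\ref{cor:capacity}).
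\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Any schedule & Evenly spread requests & Stores records\\
\midrule
Stewart \cite{stewart}, as stated & $m^{3/2}\sqrt{\ln(1/\delta_B)/\rho}$ & the same & no\\
Hu et al.\ \cite{hu}, smooth losses & $m^2+d\,m^{2.2}/\rho$ & at least $m^2$ & no\\
Theorem~\ref{thm:gauss} & $\sum_j\min\{Kj/\tau_j,\ln(1+K)\}$ & $\min\{Km^2/T,\ m\ln(1+K)\}$ & no\\
Theorem~\ref{thm:exact} & $\sum_j j/\tau_j$ & $m^2/T$ & yes\\
\bottomrule
\end{tabular}
\caption{The term that deletions add to $O(\ln T)$ in each regret bound, up to constants.}
\end{table}

The first row has no $d$ because \cite{stewart} applies a scalar tail bound to the norm of the noise vector. That norm is in fact of order $\sigma\sqrt d$. We use no result of \cite{stewart} in our proofs.

\paragraph{Design intuition.}
Take $G=\lambda=1$.
The usual analysis tracks $t\|w_t-u\|^2$ for a comparator $u$.
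A deletion moves the iterate by about $1/t$, so it costs about $\|w_t-u\|$.
Bounding this distance by the diameter gives a term linear in $m$.
Suppose instead that the regret bound contained a negative term $-TH^2$, where $H$ is the \emph{largest} distance to $u$ in the recent past.
Then $m$ late deletions would cost $mH-TH^2=O(m^2/T)$.
An average distance would not suffice, because requests may cluster where the distance peaks.
Our learner obtains the maximum by carrying a ball that expands whenever the iterate pushes against it and shrinks only slowly.
A short excursion therefore leaves a lasting mark on the state.

\section{Preliminaries}

In round $t=1,\dots,T$ the algorithm predicts $w_t\in W$, suffers $\ell_t(w_t)$, and inserts the record $\ell_t$.
Request $j$ arrives after round $\tau_j$ and before the next round, and it names a record that is currently retained.
Several requests may share a time.
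Thus $\tau_1\le\dots\le\tau_m\le T$ and $j\le\tau_j$.

\begin{assumption}\label{as:loss}
The set $W\subset\R^d$ is nonempty, closed and convex. Every loss is $G$-Lipschitz and $\lambda$-strongly convex on $W$, for known $G$ and $\lambda$.
\end{assumption}

As in \cite{stewart}, regret counts every round, including those whose records are later deleted:
\[
R_T=\sum_{t=1}^T\ell_t(w_t)-\min_{u\in W}\sum_{t=1}^T\ell_t(u).
\]
Measuring lengths in units of $G/\lambda$ and losses in units of $G^2/\lambda$ makes $G=\lambda=1$.
We use these units in the algorithms and in the proofs of the upper bounds.
Then $W$ has diameter at most $2$: along a segment of length $D$, the slope of a loss rises by at least $D$ and stays in $[-1,1]$.
We write $\Pi$ for Euclidean projection, and $c,C$ for positive absolute constants.

\section{Related Work}

We draw on two lines of work: the analysis of online gradient methods, and certified data removal.

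\subsection{Online Proximal Methods and Maximal Inequalities}

Logarithmic regret under strong convexity is due to Hazan, Agarwal and Kale \cite{hak}, and it is optimal \cite{abrt}.
Proximal online updates are studied in \cite{kulis}, and stability through contraction in \cite{hrs}.
Our ball update resembles the streaming enclosing-ball rule of Zarrabi-Zadeh and Chan \cite{zc}.
The idea of earning the square of a running maximum along every path comes from the pathwise Doob inequalities of Acciaio et al.\ \cite{acciaio}.
In unconstrained online learning, lifting to an epigraph and cancelling terms in the largest iterate appear in \cite{cm,zhang}.

\subsection{Machine Unlearning and Certification}

Certified removal was developed for a fixed dataset \cite{guo,sekhari} and then for sequences of updates \cite{neel}.
The closest works to ours are \cite{stewart} and \cite{hu}, which bound regret under deletions.
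Our Gaussian unlearner is passive in the sense of \cite{hu}: it adds noise to a contractive learner, and it is certified through privacy amplification by iteration \cite{fmtt}.
Benarroch, Atif and Capp\'e \cite{bac} let the noise of earlier requests count toward later certificates, as we do. They certify one request at a time and bound excess empirical risk.

For i.i.d.\ batch data and smooth strongly convex losses, Regehr, Kamath and Lowy \cite{rkl} show that the optimal excess risk is $1/n+(m/n)^2$ when $\varepsilon\lesssim d$, up to the condition number.
Our rate is the online counterpart of theirs.
Our lower bounds share with theirs the device of placing the signal in the records that get deleted.

\paragraph{Our contribution relative to prior art.}
We obtain a quadratic deletion cost on adversarial, nonsmooth streams.
There a parameter error can cost its first power in every round, so the batch argument does not apply.
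To our knowledge, these are the first bounds for online learning and unlearning with strongly convex losses that add to $O(\ln T)$ a term sublinear in $m$.

We need three notions of certificate.
Call two laws $P,Q$ \emph{$(\varepsilon,\delta)$-close} if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$.

\begin{definition}[Certificates]\label{def:cert}
\leavevmode
\begin{enumerate}
\item An algorithm is \emph{exact} if, after every request, its whole memory equals that of a fresh run on the retained records in their original order. The fresh run sees neither requests nor gaps.
\item The \emph{$j$th blank run} of a stream has the same request times, but the records named in requests $1,\dots,j$ are replaced by a blank $\perp$.
An algorithm is \emph{$\rho$-certified} if, for every fixed stream and every $j$, the laws of its whole memory after request $j$ in the real run and in the $j$th blank run have R\'enyi divergence of order $\beta$ at most $\beta\rho$, in both directions and for all $\beta>1$.
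\item An algorithm is \emph{weakly $(\varepsilon,\delta)$-certified} if, on every fixed stream, the law of each $w_t$ is $(\varepsilon,\delta)$-close to a law determined by $t$, the times and target indices of the earlier requests, and the records retained at the start of round $t$.
\end{enumerate}
\end{definition}

The second notion follows \cite{hu}. We apply it to the whole memory, and we let a blank trigger a data-free update.
By post-processing it covers all later predictions jointly.
By \cite[Proposition 1.3]{bs}, it implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-closeness for every $\delta\in(0,1)$.
The third notion is implied by each of the others, and we use it for lower bounds.

\section{The Enclosing-Ball Pair}

\subsection{A Proximal Learner on a Cone}

The state $\theta=(y,z,r)$ consists of an iterate $y$ and a ball with center $z$ and radius $r$.
It lies in the closed convex cone
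\[
\cC=\{(y,z,r)\in\R^d\times\R^d\times\R:\ \|y-z\|\le r\}.
\]
Projection onto $\cC$ has a closed form (Lemma~\ref{lem:cone}).
The learner also keeps a clock $N$.
It starts at $N=8$ and $\theta_0=(w_0,w_0,0)$ for a fixed $w_0\in W$, and it always predicts $\Pi_W(y)$.

\begin{algorithm}[h]
\caption{\textsc{Insert}$(\ell)$}\label{alg:insert}
\begin{algorithmic}
\State $N\gets N+1$, \quad $\alpha\gets 4/N$
\State $v\gets\argmin_{v\in W}\ 2\alpha\,\ell(v)+\frac{1-2\alpha}{2}\|v-y\|^2$ \Comment{for a blank, $v\gets\Pi_W(y)$}
\State $\theta\gets\Pi_{\cC}\bigl(v,\ (1-\alpha)z+\alpha y,\ (1-\alpha)r\bigr)$ \Comment{shrink the ball, then restore containment}
\end{algorithmic}
\end{algorithm}

The \emph{replay pair} also keeps the ordered list of retained records, and deletes as follows.

\begin{algorithm}[h]
\caption{\textsc{Delete} by replay}\label{alg:replay}
\begin{algorithmic}
\State Remove the named record from the list and set $(\theta,N)\gets(\theta_0,8)$
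\State Apply Algorithm~\ref{alg:insert} to the remaining records in order
\end{algorithmic}
\end{algorithm}

\subsection{Deletion Accounting via an Odometer}

The \emph{Gaussian pair} keeps no list.
It counts rounds and requests, and it counts separately the number $k$ of requests since the last restart, initially $0$.
Given $\rho>0$ and $\delta_B\in(0,1)$, it sets
\[
K=1+\frac{d+\ln(2/\delta_B)}{\rho},\qquad L=\ln(1+K).
\]

\begin{algorithm}[h]
\caption{\textsc{Delete} by Gaussian noise, at request $j$}\label{alg:gauss}
\begin{algorithmic}
\If{$Kj/\tau_j>L$}
  \State $(\theta,N,k)\gets(\theta_0,8,0)$ \Comment{restart, with no retraining}
\Else
  \State $k\gets k+1$, \quad $\sigma^2\gets 32(2k-1)/(\rho N^2)$
  \State $\theta\gets\Pi_{\cC}(\theta+\xi)$ with fresh $\xi\sim\mathcal N(0,\sigma^2I_{2d+1})$, then discard $\xi$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Calibration under Zero-Concentrated DP}

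Removing $k$ records moves the state by $O(k/N)$, so hiding them requires accumulated variance of order $k^2/(\rho N^2)$.
Since $1+3+\dots+(2k-1)=k^2$, each request only has to top up the noise already present.
The budget is never divided among requests, and no cap on $m$ is fixed in advance.

\section{Theoretical Evaluation}

Assumption~\ref{as:loss} is in force throughout. The proofs are in the appendix.

\subsection{Regret Under $\lambda$-Strong Convexity}

\begin{theorem}[Regret with exact deletions]\label{thm:exact}
The replay pair is exact. On every stream, even one whose losses and requests are chosen adaptively,
\[
R_T\le\frac{G^2}{\lambda}\Bigl(4+4\ln(1+T)+C\sum_{j=1}^m\frac j{\tau_j}\Bigr).
\]
\end{theorem}

\begin{theorem}[Regret with constant memory]\label{thm:gauss}
The Gaussian pair stores $O(d)$ numbers, processes a request in $O(d)$ time, and is $\rho$-certified.
On every stream fixed in advance, with probability at least $1-\delta_B$,
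\[
R_T\le\frac{G^2}{\lambda}\Bigl(4+4\ln(1+T)+C\sum_{j=1}^m\min\Bigl\{\frac{Kj}{\tau_j},\ \ln(1+K)\Bigr\}\Bigr).
\]
The same bound holds for $\E R_T$.
\end{theorem}

For smooth losses, a single projected gradient step can replace the proximal step (Section~\ref{app:gradient}).

\subsection{Regret with a Pathwise Comparator}

One may ask that the comparator forget as well.
For $u_0,\dots,u_m\in W$, let $j(t)=|\{j:\tau_j<t\}|$ and define
\[
R_T(u_{0:m})=\sum_{t=1}^T\bigl(\ell_t(w_t)-\ell_t(u_{j(t)})\bigr).
\]

\begin{definition}[Admissible path]
A path is \emph{admissible} if $\|u_j-u_{j-1}\|\le 2G/(\lambda\tau_j)$ for all $j$.
\end{definition}

\begin{theorem}[Moving comparators]\label{thm:path}
Theorems~\ref{thm:exact} and~\ref{thm:gauss} hold for $R_T(u_{0:m})$, for every admissible path (fixed in advance, in the case of Theorem~\ref{thm:gauss}).
If $m\le T/2$, the comparator of \cite{hu} is admissible. There $u_j$ minimizes the sum of all $T$ losses except the first $j$ deleted ones.
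\end{theorem}

\subsection{Matching Lower Bounds}

The next result places no limit on memory or computation.

\begin{theorem}[The deletion load is unavoidable]\label{thm:lower}
Let $W$ be a ball of radius $G/(2\lambda)$ in $\R^d$, and consider any weakly $(\varepsilon,\delta)$-certified algorithm.
\begin{enumerate}
\item[(a)] Fix any times $1\le\tau_1<\dots<\tau_m\le T$, which the algorithm may know.
Suppose that $\varepsilon=\delta=0$, or that $e^\varepsilon/\sqrt d+\delta\le1/(400\sqrt T)$.
Then some fixed stream with these request times has
\[
\E R_T\ge c\,\frac{G^2}{\lambda}\bigl(\ln(1+T)+\Lambda\bigr).
\]
\item[(b)] Let $d\ge1$ and $\delta<1/2$.
For each $\pi\in[0,1]$ there is a random stream, in which each record is deleted right after its round independently with probability $\pi$, such that
\[
\E R_T\ge c\,\frac{G^2}{\lambda}\bigl(\ln(1+T)+e^{-\varepsilon}(1-2\delta)\,\E\Lambda\bigr).
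\]
\end{enumerate}
\end{theorem}

By (a), a single algorithm, the replay pair, is minimax optimal up to a constant for all schedules of distinct times at once.
By (b), the Gaussian pair is optimal under random requests when $d$, $\rho$ and $\delta_B$ are fixed.
Part (a) needs distinct times. If $T/2$ requests all arrive after round $T/2$, then $\Lambda=\Theta(T)$, yet one restart gives a weak certificate and logarithmic regret.

\subsection{Deletion Capacity and Sample Complexity}

Call the requests \emph{evenly spread} if their times are distinct and $\tau_j\ge jT/(2m)$ for all $j$.
Then $m^2/(2T)\le\Lambda\le2m^2/T$, and substitution in Theorems~\ref{thm:exact}, \ref{thm:gauss} and~\ref{thm:lower}(a) gives the following.

\begin{corollary}[$\gamma$-deletion capacity and sample complexity]\label{cor:capacity}
Under evenly spread requests, the minimax regret of exact unlearning is
\[
\Theta\Bigl(\frac{G^2}\lambda\Bigl(\ln(1+T)+\frac{m^2}T\Bigr)\Bigr).
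\]
It is logarithmic in $T$ exactly when $m=O(\sqrt{T\ln T})$.
The replay pair has average regret at most $\gamma$ once
\[
T\ \ge\ C\Bigl(\frac{G^2}{\lambda\gamma}\ln(1+T)+m\sqrt{\frac{G^2}{\lambda\gamma}}\Bigr),
\]
and this condition is necessary for exact unlearning, up to the constant.
For the Gaussian pair, the same condition with $m\sqrt K$ in place of $m$ suffices with probability $1-\delta_B$.
\end{corollary}

\section{A Worked Example}\label{sec:example}

Retraining alone does not give Theorem~\ref{thm:exact}.
Let $W=[-1,1]$ and $\ell_t(w)=\frac12(w-x_t)^2$.
Online gradient descent with steps $1/t$, retrained after every request, predicts the mean of the retained points.

Take $2m^2$ permanent points, the first half equal to $1$ and the second half equal to $-1$.
After every $m$th point of the first half, insert an extra point $-1$ and delete it at once.
Then $T=2m^2+m$ and $\tau_j=j(m+1)$, so $\Lambda<1$.

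Compare with $u=0$.
On each extra point the learner predicts $1$ and loses $2$, while $u$ loses $\frac12$.
On the permanent points, with running means $\bar x_i$ and final mean $0$, the identity $\sum_{i\ge2}\frac{i-1}{i}(x_i-\bar x_{i-1})^2=\sum_i x_i^2$ shows that the learner loses at least as much as $u$.
Its regret is therefore at least $3m/2=\Omega(\sqrt T)$.
The replay pair has regret $O(\ln T)$ on the same stream.

\section{Conclusion}

Under strong convexity, the cost of unlearning is governed by the load $\sum_j j/\tau_j$, which can be much smaller than the number of requests.
A learner that carries an enclosing ball attains this cost, and no exact method does better when request times are distinct.

Some gaps remain.
Our dimension-free bound stores and replays the retained records.
Our constant-memory bound pays the factor $K$, treats request times as public, and assumes a stream fixed in advance. We do not know whether that factor can be removed.
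We have not determined the optimal rate when many requests share a round.
The constant $C$ is large, and we have not tried to optimize it.

\section{Appendix}

\subsection{The Proximal Step and the Cone}

We use one standard fact.
If $f,f'$ are $\mu$-strongly convex on $W$ with minimizers $v,v'$, and $f-f'$ is $a$-Lipschitz on $W$, then
\begin{equation}\label{eq:perturb}
\|v-v'\|\le a/\mu .
\end{equation}
Indeed, adding the two quadratic growth inequalities gives $\mu\|v-v'\|^2\le(f-f')(v')-(f-f')(v)$.

\begin{lemma}[Proximal step]\label{lem:prox}
Let $\ell$ be a loss, $\alpha\in[0,\frac12]$, $y\in\R^d$ and $w=\Pi_W(y)$. Let $v$ be as in Algorithm~\ref{alg:insert}.
\begin{enumerate}
\item[(a)] For $u\in W$, $\ \|v-u\|^2\le(1-2\alpha)\|y-u\|^2-4\alpha(\ell(w)-\ell(u))+4\alpha^2$.
\item[(b)] $\|v-w\|\le2\alpha$.
\item[(c)] The map $y\mapsto v$ is $(1-2\alpha)$-Lipschitz.
\item[(d)] For $y\in W$, the map $\alpha\mapsto v$ is $6$-Lipschitz, and $v=y$ at $\alpha=0$.
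\end{enumerate}
\end{lemma}

\begin{proof}
The objective $f=2\alpha\ell+\frac{1-2\alpha}2\|\cdot-y\|^2$ is $1$-strongly convex.
Since $\langle w-y,v-w\rangle\ge0$, its directional derivative at $w$ along $v-w$ is at least $-2\alpha\|v-w\|$. Hence
\[
f(v)\ge f(w)-2\alpha\|v-w\|+\tfrac12\|v-w\|^2\ge2\alpha\ell(w)-2\alpha^2 .
\]
Combining this with $f(u)\ge f(v)+\frac12\|u-v\|^2$ gives (a).
Combining the first inequality with $f(w)\ge f(v)+\frac12\|v-w\|^2$ gives (b).

Changing $y$ to $y'$ changes $f$ by an affine function with slope $(1-2\alpha)\|y-y'\|$.
For $y\in W$, changing $\alpha$ to $\alpha'$ changes $f$ by $2(\alpha'-\alpha)(\ell-\frac12\|\cdot-y\|^2)$, which is $6|\alpha-\alpha'|$-Lipschitz on $W$.
Parts (c) and (d) now follow from \eqref{eq:perturb}.
\end{proof}

For a comparator $u\in W$ and any $\theta=(y,z,r)$, define
\[
x=\theta-(u,u,0),\qquad X=\|x\|,\qquad H=\|z-u\|+r .
\]
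If $\theta\in\cC$, then $H$ is the distance from $u$ to the farthest point of the ball, and
\begin{equation}\label{eq:XH}
\|y-u\|\le H,\qquad \tfrac12H^2\le X^2\le2H^2 .
\end{equation}

\begin{lemma}[Cone projection]\label{lem:cone}
Let $\theta\in\R^{2d+1}$, $D=\|y-z\|$ and $s=\min\{(D-r)_+/3,\ D/2\}$.
Then $\Pi_{\cC}$ moves $y$ and $z$ a distance $s$ toward each other and replaces $r$ by $\max\{r,D-2s\}$.
For every $u$, it does not increase $X$ and does not decrease $H$.
\end{lemma}

\begin{proof}
Increasing $\|y-z\|$ cannot help.
Reducing it to $D-2s$ and entering $\cC$ costs squared distance at least $2s^2+(D-2s-r)_+^2$, with equality for the move described.
The stated $s$ minimizes this expression on $[0,D/2]$.
Since $(u,u,0)\in\cC$, projection does not increase $X$.
The center moves by $s$ and the radius grows by $(D-2s-r)_+\ge s$, so $H$ does not decrease.
\end{proof}

\subsection{Stability of the Learner}

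Write $U_{\alpha,\ell}$ for the map applied to $\theta$ in Algorithm~\ref{alg:insert}.

\begin{lemma}[Influence of one record]\label{lem:stable}
\leavevmode
\begin{enumerate}
\item[(a)] For $\alpha=4/N$, the map $U_{\alpha,\ell}$ is $(1-2/N)$-Lipschitz, and $\|U_{\alpha,\ell}\theta-U_{\alpha,\perp}\theta\|\le8/N$ for all $\theta$.
\item[(b)] If the replay pair receives a request at clock $N$, then $\theta$ moves by at most $28/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let two inputs differ by $\Delta\theta=(\Delta y,\Delta z,\Delta r)$.
By Lemma~\ref{lem:prox}(c) and convexity, the squared distance between their images is at most
\[
\bigl((1-2\alpha)^2+\alpha\bigr)\|\Delta y\|^2+(1-\alpha)\|\Delta z\|^2+(1-\alpha)^2(\Delta r)^2\le(1-\alpha)\|\Delta\theta\|^2 .
\]
Also $\sqrt{1-\alpha}\le1-2/N$. The second claim follows from Lemma~\ref{lem:prox}(b).

(b) By Lemma~\ref{lem:cone}, every run without noise stays in $\{\theta\in\cC:\ y,z\in W,\ r\le2\}$.
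On this set $U_{0,\ell}$ is the identity. By Lemma~\ref{lem:prox}(d), the map $\alpha\mapsto U_{\alpha,\ell}\theta$ is Lipschitz with constant $\sqrt{6^2+2^2+2^2}\le7$.

Compare the runs with and without the deleted record.
Let $D_n$ be their distance after the record that brings the first run to clock $n$.
At the deleted record, $D_n\le7\cdot4/n$.
At each later record the two runs use $\alpha=4/n$ and $\alpha=4/(n-1)$, so by induction
\[
D_n\le\Bigl(1-\frac2n\Bigr)\frac{28}{n-1}+\frac{28}{n(n-1)}=\frac{28}n .\qedhere
\]
\end{proof}

\subsection{The Potential}

The analysis has two variables that the algorithm never sees, $b\ge0$ and $p\in[0,\frac1{480}]$. Both start at zero.
Raising $b$ will pay for displacements of the state, and raising $p$ will pay for fluctuations caused by noise. Define
\[
\Psi=\frac N{16}X^2-pN\max\{H,0\}^2-bH+\frac{256\,b^2}{N}.
\]
On $\cC$, \eqref{eq:XH} gives $\Psi\ge\frac N{64}H^2-bH+256b^2/N\ge0$.
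When $\theta=\theta_0$, $N=8$ and $b=0$, we have $\Psi\le4$ for every $u$ and $p$.
By Lemma~\ref{lem:cone}, projection onto $\cC$ never increases $\Psi$.

\begin{lemma}[Insertion]\label{lem:insert}
Suppose the learner predicts $w$ and inserts $\ell$, raising the clock from $N-1$ to $N$. With $u,b,p$ held fixed,
\[
\ell(w)-\ell(u)+\Psi_{\rm new}-\Psi\le4/N .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:prox}(a), convexity of the squared norm and Lemma~\ref{lem:cone} give
\[
X_{\rm new}^2\le(1-\alpha)X^2-4\alpha(\ell(w)-\ell(u))+4\alpha^2 .
\]
Multiplying by $N/16$, we get
\[
\ell(w)-\ell(u)+\frac N{16}X_{\rm new}^2-\frac{N-1}{16}X^2\le\frac4N-\frac3{16}X^2\le\frac4N-\frac3{32}H^2 .
\]
The triangle inequality, Lemma~\ref{lem:cone} and \eqref{eq:XH} show that $H$ decays slowly:
\[
H_{\rm new}\ge(1-\alpha)H-\alpha\|y-u\|\ge(1-8/N)H .
\]
In particular $NH_{\rm new}^2\ge(N-16)H^2$.
So the last three terms of $\Psi$ change by at most $15pH^2$, $8bH/N$ and $-256b^2/N^2$ respectively.
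Since $15p\le\frac1{32}$, the total is at most
\[
\frac4N-\frac{H^2}{16}+\frac{8bH}N-\frac{256b^2}{N^2}=\frac4N-\Bigl(\frac H4-\frac{16b}N\Bigr)^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Displacement]\label{lem:move}
Let $\theta\in\cC$, and regard $\Psi$ as a function of $x$.
\begin{enumerate}
\item[(a)] There is a vector $g=g(x,N,b,p)$ with $\|g\|\le NH/4+2b$ such that, for all $e\in\R^{2d+1}$,
\[
\Psi(x+e)\le\Psi(x)+\langle g,e\rangle+\tfrac N{16}\|e\|^2 .
\]
\item[(b)] Raising $b$ by $14$ and then moving $x$ by at most $56/N$ increases $\Psi$ by at most $7300\,b/N$, where $b$ is the raised value.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $H$ is convex and $\sqrt2$-Lipschitz in $x$.
Hence $\Psi$ is $\frac N{16}\|x\|^2$ minus a convex function.
Take $g=\frac N8x-(2pNH+b)h$, where $h=(0,\frac{z-u}{\|z-u\|},1)$ is a subgradient of $H$, with middle entry $0$ if $z=u$.
By \eqref{eq:XH},
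$\|g\|\le\sqrt2(\frac18+\frac1{240})NH+\sqrt2\,b\le NH/4+2b$.

(b) Raising $b$ changes $\Psi$ by at most $-14H+256\cdot28\,b/N$.
By (a), the move adds at most $14H+112b/N+196/N$.
The terms in $H$ cancel. Since $b\ge14$, the rest is at most $(7168+112+14)b/N$.
\end{proof}

We prove both upper bounds for an admissible path, of which a fixed comparator is a special case.
The clock at request $j$ satisfies $N\le8+\tau_j\le9\tau_j$. So replacing $u_{j-1}$ by $u_j$ moves $x$ by
\begin{equation}\label{eq:comp}
\sqrt2\,\|u_j-u_{j-1}\|\le2\sqrt2/\tau_j\le28/N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}: Regret with Exact Deletions}

Exactness holds by construction.
The regret argument applies to each realized stream, so it covers adaptive streams. Keep $p=0$.

\textbf{The cost of one request.}
Let $N_j=9+\tau_j-j$ be the clock when request $j$ arrives.
Raise $b$ by $14$ and put $q_j=b/N_j$.
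By Lemma~\ref{lem:stable}(b) and \eqref{eq:comp}, the replay and the change of comparator together move $x$ by at most $56/N_j$.
By Lemma~\ref{lem:move}(b), $\Psi$ grows by at most $7300q_j$.
Now lower the clock to $N_j-1$ and multiply $b$ by $(N_j-1)/N_j$.
This multiplies $\Psi\ge0$ by the same factor, so it does not increase $\Psi$.

\textbf{Summing over the stream.}
Let $N^{(t)}$ be the clock after the insertion of round $t$.
That insertion adds $1/N^{(t)}$ to $\sum_{i=9}^N1/i$, and request $j$ subtracts $1/N_j\le q_j/14$ from it.
Thus $\sum_t1/N^{(t)}\le\ln(1+T)+\sum_jq_j/14$.
Since $\Psi$ starts at most $4$ and ends nonnegative, Lemma~\ref{lem:insert} yields
\[
R_T(u_{0:m})\le4+4\ln(1+T)+7301\sum_jq_j .
\]

\textbf{Comparing with the load.}
Let $J$ be the last index with $J>\tau_J/2$, or $0$ if there is none.
For $j>J$ we have $N_j\ge\tau_j/2$ and $b\le14j$, so $q_j\le28j/\tau_j$.
The net change of $b$ at request $j$ is $14-q_j$, and $b$ stays nonnegative. Hence $\sum_{j\le J}q_j\le14J$.
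If $J\ge1$, then $\sum_{j\le J}j/\tau_j\ge J^2/(2\tau_J)\ge J/4$.
Together these give $\sum_jq_j\le56\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}: Fidelity}

The memory and time bounds follow from Lemma~\ref{lem:cone}.
For fidelity we use a coupling form of the shift argument of \cite{fmtt}.

Fix a stream and a request $j$.
The counters, restarts and variances depend only on the request times, so they agree in the real run and the $j$th blank run.
If request $j$ is a restart, the two memories are equal.
Otherwise, begin at the last restart (or at the start of the stream), where both states equal $\theta_0$.
Number the subsequent requests $1,\dots,k$, ending with request $j$. Let $N_i$ and $\sigma_i$ be their clocks and noise scales.

\textbf{Coupling the runs.}
Put $c_i=(2i-1)/k$.
Drive the real state $\theta$ with the noises $\xi_i$, and drive the blank state $\theta'$ with $\xi_i'=\xi_i+a_i$.
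Here $a_i$ is the difference $\theta-\theta'$ just before request $i$, shortened if necessary to length $8c_i/N_i$.

Consider the scaled distance $N\|\theta-\theta'\|/8$.
By Lemma~\ref{lem:stable}(a), it does not grow at a shared record, and it grows by at most $1$ at a blank.
At request $i$ it falls by at least $c_i$ or reaches zero.
It is therefore at most a counter $Q$ that starts at $0$, gains $1$ at each blank, and is replaced by $(Q-c_i)_+$ at request $i$.

Suppose $Q>0$ after request $k$.
Let $l-1$ be the last request after which $Q=0$, with $l=1$ if there is none.
Every blank inserted after that point is named by one of the requests $l,\dots,k$. So the final value of $Q$ is at most
\[
(k-l+1)-\sum_{i=l}^kc_i=(k-l+1)-\frac{k^2-(l-1)^2}k\le0,
\]
a contradiction. Hence $\theta=\theta'$ after request $k$.

\textbf{Bounding the divergence.}
Let $F$ map a noise sequence to the final state of the blank run.
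We have shown that the real state equals $F(\xi')$, whereas the true blank run has the law of $F(\xi)$.
By induction, $a_i$ is a function of $\xi'_1,\dots,\xi'_{i-1}$, and conditionally on these, $\xi_i'\sim\mathcal N(a_i,\sigma_i^2I)$.
The divergence of order $\beta$ between this law and $\mathcal N(0,\sigma_i^2I)$ is $\beta\|a_i\|^2/(2\sigma_i^2)$ in either direction.
Integrating out the noises from last to first bounds both divergences between the laws of $\xi'$ and $\xi$ by
\[
\beta\sum_{i=1}^k\frac{(8c_i/N_i)^2}{2\sigma_i^2}=\beta\rho\sum_{i=1}^k\frac{2i-1}{k^2}=\beta\rho .
\]
Applying $F$ cannot increase them. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}: Regret}

Let $\mathcal J$ be the set of requests at which noise is added. It is deterministic. Put
\[
\Gamma=\sum_{j=1}^m\min\{Kj/\tau_j,L\},\qquad \Lambda'=\sum_{j\in\mathcal J}j/\tau_j,
\]
so that $K\Lambda'\le\Gamma$.
For $j\in\mathcal J$, let $k_j,N_j,\sigma_j,\xi_j$ be the values used in Algorithm~\ref{alg:gauss}. We claim that
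\begin{equation}\label{eq:fraction}
k_j/N_j\le j/\tau_j .
\end{equation}
This is immediate if no restart precedes $j$.
If the last restart was at request $i$, then $i/\tau_i>L/K\ge j/\tau_j$. Hence $k_j=j-i\le(j/\tau_j)(\tau_j-\tau_i)\le(j/\tau_j)N_j$.

We now add up the regret and the changes in $\Psi$ over all events.

\textbf{Insertions and restarts.}
At a restart, reset $b$ to $0$ and switch to the new comparator. Then $\Psi$ passes from a nonnegative value to a value at most $4$.
By Lemma~\ref{lem:insert}, a start or restart followed by $n$ insertions thus contributes at most $4+4\ln(1+n/8)$.
The final segment contributes at most $4+4\ln(1+T)$.

Suppose there is a restart, and let the last one be request $J$.
There are at most $J$ earlier segments, and their total length is $\tau_J<JK/L\le8JK$.
By concavity they contribute at most
\[
4J+4J\ln\Bigl(1+\frac{\tau_J}{8J}\Bigr)\le4J(1+L).
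\]
For $j\le J$ we have $Kj/\tau_j\ge Kj/\tau_J>Lj/J$, so $\Gamma\ge LJ/2$.
Since $L\ge\ln2$, this contribution is at most $20\Gamma$.

\textbf{Comparator moves.}
At $j\in\mathcal J$, raise $b$ by $14$, to $b_j=14k_j$, and switch to $u_j$.
By \eqref{eq:comp}, Lemma~\ref{lem:move}(b) and \eqref{eq:fraction}, these steps contribute $O(\Lambda')$ in total.

\textbf{Noise.}
Assume $\mathcal J\ne\emptyset$, since otherwise we are done.
Let $\omega_j=N_j\sigma_j^2$ and $V=\sum_{j\in\mathcal J}\omega_j$. By \eqref{eq:fraction}, $V\le64\Lambda'/\rho$.
Let $H_j$ be the value of $H$ after the comparator switch and before the noise.
At that moment raise $p$ by $\omega_j/(480V)$. This keeps $p\le\frac1{480}$ throughout the stream.
Let $g_j$ be the vector of Lemma~\ref{lem:move}(a) after this raise.
The raise, the noise and the projection together change $\Psi$ by at most
\begin{equation}\label{eq:noise}
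-\frac{\omega_jN_jH_j^2}{480V}+\langle g_j,\xi_j\rangle+\frac{N_j}{16}\|\xi_j\|^2 .
\end{equation}

The vector $g_j$ depends only on earlier noises.
So $\exp\bigl(\eta\sum_j\langle g_j,\xi_j\rangle-\frac{\eta^2}2\sum_j\sigma_j^2\|g_j\|^2\bigr)$ has mean one for every $\eta$.
Take $\eta=1/(30V)$ and use $\|g_j\|^2\le N_j^2H_j^2/8+8b_j^2$.
By Markov's inequality, with probability at least $1-\delta_B/2$,
\[
\sum_j\langle g_j,\xi_j\rangle\le\sum_j\frac{\omega_jN_jH_j^2}{480V}+\max_j\frac{b_j^2}{N_j}+30V\ln\frac2{\delta_B}.
\]
The first sum cancels against the negative terms of \eqref{eq:noise}.
To bound the maximum, note that $k^2\le2(1+\dots+k)$ and that the clock is nondecreasing between restarts. Hence
\[
\frac{b_j^2}{N_j}\le392\sum_{i\in\mathcal J}\frac{k_i}{N_i}\le392\Lambda'.
\]

Finally, $N_j\|\xi_j\|^2=\omega_jZ_j$, where the $Z_j$ are independent $\chi^2_{2d+1}$ variables.
For $0\le s\le\frac14$ we have $\E e^{sZ_j}\le e^{2s(2d+1)}$.
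Taking $s=\omega_j/(4V)$ and applying Markov's inequality, with probability at least $1-\delta_B/2$,
\[
\sum_jN_j\|\xi_j\|^2\le V\bigl(4d+2+4\ln(2/\delta_B)\bigr).
\]
On both events, the sum of \eqref{eq:noise} is at most
\[
O\bigl(\Lambda'+(d+\ln(2/\delta_B))V\bigr)=O(K\Lambda')=O(\Gamma).
\]
The expectation of that sum is at most $(2d+1)V/16=O(\Gamma)$.
Adding the three contributions and using $\Psi\ge0$ at the end proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:path}: Moving Comparators}

The regret proofs above were given for admissible paths.
For the comparator of \cite{hu}, the objectives defining $u_{j-1}$ and $u_j$ are both $(T-j)$-strongly convex, and they differ by one $1$-Lipschitz loss.
By \eqref{eq:perturb} and $j\le T/2$, we get $\|u_j-u_{j-1}\|\le1/(T-j)\le2/\tau_j$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bounds}

We use the losses $\frac\lambda2\|w-x_t\|^2$ with $x_t\in W$, which satisfy Assumption~\ref{as:loss}.
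After rescaling, $W$ is the unit ball centered at $0$, the losses are $\frac12\|w-x_t\|^2$, and regret is measured in units of $G^2/(4\lambda)$.
It suffices to force each of the two terms separately and take the worse stream.

\textbf{The logarithmic term.}
This argument is classical, and it works for any requests that are independent of the data.
Draw $P$ uniformly from $[0,1]$. Given $P$, let the $x_t$ be independent, equal to $e_1$ with probability $P$ and to $0$ otherwise.
The expected regret against $Pe_1$ in round $t$ is $\frac12\E\|w_t-Pe_1\|^2$.
The expected posterior variance of $P$ after $t-1$ observations is $1/(6(t+1))$. Therefore
\[
\E R_T\ge\sum_{t=1}^T\frac1{12(t+1)}\ge\frac1{24}\ln(1+T).
\]

\textbf{Part (a): choosing blocks.}
We may assume $\Lambda\ge1$, since otherwise the logarithmic term suffices.
Let $t_{-1}=0$ and $t_i=\min\{2^i,T\}$ for $0\le i\le\lceil\log_2T\rceil$.
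Block $i$ is the interval $(t_{i-1},t_i]$, and every round in it exceeds $2^{i-1}$.
Let $m_i$ be the number of request times in block $i$, and put $\phi_i=m_i/t_i\le1$ and $a_i=m_i2^{-i/2}$. Then
\[
\Lambda\le2\sum_{l\le i}\frac{m_im_l}{2^i}
=2\sum_{l\le i}a_ia_l2^{-(i-l)/2}
\le\frac2{1-2^{-1/2}}\sum_ia_i^2\le7\sum_i\phi_i^2t_i .
\]
Let $S=\{i\ge i_0\}$ be the longest final run of blocks with $\sum_{i\in S}\phi_i\le2$.
If $i_0\ge1$, then $\sum_{i\in S}\phi_i>1$ and $\sum_{i\in S}1/t_i\le2^{2-i_0}$.
Cauchy--Schwarz then gives $\sum_{i\in S}\phi_i^2t_i\ge2^{i_0-2}$, whereas $\sum_{i<i_0}\phi_i^2t_i\le\sum_{i<i_0}m_i\le2^{i_0-1}$.
So in all cases $S$ carries at least a third of the sum, and
\begin{equation}\label{eq:blocks}
\sum_{i\in S}\phi_i^2t_i\ge\Lambda/21 .
\end{equation}

\textbf{Part (a): the stream.}
Request $j$ deletes the record of round $\tau_j$.
For $i\in S$, draw $\nu_i$ independently and uniformly from $\{\pm e_1/3,\dots,\pm e_d/3\}$. For $i\notin S$, set $\nu_i=0$.
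Let $\mu_{-1}=0$ and $\mu_i=\mu_{i-1}+\phi_i\nu_i$.
In block $i$, set $x_t=\mu_{i-1}+\nu_i$ if $t$ is a request time, and $x_t=\mu_{i-1}$ otherwise.
Then $\|x_t\|\le\frac23+\frac13=1$, and $\mu_i$ is the mean of $x_1,\dots,x_{t_i}$.
Block $i$ increases the sum of squared deviations from the mean by $(m_i-\phi_i^2t_i)\|\nu_i\|^2$. Hence
\[
\min_{u\in W}\sum_t\ell_t(u)=\frac12\sum_i(m_i-\phi_i^2t_i)\|\nu_i\|^2 .
\]

At a request time $t$ in block $i$, the algorithm loses at least $\frac12\|\nu_i\|^2-\langle w_t-\mu_{i-1},\nu_i\rangle$.
The records retained at the start of that round are determined by $(\nu_l)_{l<i}$.
A draw $\tilde w$ from the reference law of Definition~\ref{def:cert}(3) is therefore independent of $\nu_i$, as is $\mu_{i-1}$.
We may assume $\tilde w\in W$, by projecting it.

If $\varepsilon=\delta=0$, then $\E\langle w_t,\nu_i\rangle=0$, and we put $\zeta=0$.
Otherwise put $\zeta=e^\varepsilon/\sqrt d+\delta$. Applying closeness for each realized stream gives
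\[
\E\langle w_t,\nu_i\rangle\le\E\langle w_t,\nu_i\rangle_+\le e^\varepsilon\,\E\langle\tilde w,\nu_i\rangle_++\delta/3\le\zeta/3 .
\]
The losses in the other rounds are nonnegative. So by \eqref{eq:blocks},
\[
\E R_T\ge\frac1{18}\sum_{i\in S}\phi_i^2t_i-\frac{m\zeta}3\ge\frac\Lambda{378}-\frac{m\zeta}3 .
\]
Since $m\le\sqrt{2T\Lambda}\le\sqrt{2T}\,\Lambda$ and $\zeta\le1/(400\sqrt T)$, this is at least $\Lambda/756$.
Some fixed realization of the stream attains the average.

\textbf{Part (b).}
Let $B_t$ indicate that record $t$ is deleted. Draw $\nu$ uniformly from $\{\pm e_1\}$ and set $x_t=B_t\nu$.
Since $B_t$ is independent of $(w_t,\nu)$,
\[
\E[\ell_t(w_t)-\ell_t(\pi\nu)]=\tfrac12\E\|w_t-\pi\nu\|^2\ge\tfrac12\pi^2\Pr[\langle w_t,\nu\rangle\le0].
\]
All retained points are $0$. So given $B_1,\dots,B_{t-1}$, both signs of $\nu$ have the same reference law.
The two halfspaces $\{\langle w,\pm e_1\rangle\le0\}$ have total mass at least $1$ under that law.
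Hence the probability above is at least $\frac12e^{-\varepsilon}(1-2\delta)$, and $\E R_T\ge\frac14e^{-\varepsilon}(1-2\delta)\pi^2T$.
Finally,
\[
\E\Lambda=\sum_{t=1}^T\frac{\pi(1+\pi(t-1))}t\le\pi^2T+1+\ln T .
\]
Together with the logarithmic term, this proves (b). \qed

\subsection{Gradient Steps for Smooth Losses}\label{app:gradient}

Suppose that, in normalized units, $\|\nabla\ell\|\le1$ and $I\preceq\nabla^2\ell\preceq\kappa I$ on $W$ for a known integer $\kappa$.
Replace the proximal step by $v=\Pi_W(w-2\alpha\nabla\ell(w))$, where $w=\Pi_W(y)$.
Start and restart the clock at $8\kappa$, so that $2\alpha\le1/\kappa$.

All four parts of Lemma~\ref{lem:prox} still hold.
Part (a) is the usual one-step inequality under strong convexity, together with $\|w-u\|\le\|y-u\|$.
Parts (b) and (d) follow from the gradient bound.
Part (c) follows from $0\preceq I-2\alpha\nabla^2\ell\preceq(1-2\alpha)I$.
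The proofs use the step only through that lemma, and a fixed comparator does not need \eqref{eq:comp}.
Theorems~\ref{thm:exact} and~\ref{thm:gauss} therefore hold for this variant, with an additional $4\kappa G^2/\lambda$ for the start and for each restart of Algorithm~\ref{alg:gauss}.

\end{document}
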